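# A Threshold-Free Boosting Algorithm for Regression with an Exactly Optimal Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting by reweighting combines hypotheses that are trained on the same targets under different distributions. For regression, the guarantees of Zemel and Pitassi and of the later median-based methods bound the fraction of residuals above a threshold fixed before training. We give an algorithm that needs no threshold and controls the sizes of the residuals. If the hypotheses have weighted root-mean-squared errors $\sigma_1,\dots,\sigma_T$, then the $T$-th moment of the combined residual is at most $\sigma_1\cdots\sigma_T$. This holds in every dimension, with no boundedness assumption. For a common error bound $\sigma$, the value $\sigma^T$ is exactly optimal, and for real targets we find the optimal value of every integer moment after every number of stages. The same theorem strictly improves the Zemel–Pitassi bound under its own weak learning condition, at every threshold. We also prove that weighted averages and weighted medians cannot achieve these guarantees.

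Keywords: boosting, regression, training error, minimax bounds

## 1 Introduction

A boosting algorithm calls a weak learning procedure on a sequence of distributions and combines the resulting hypotheses into one accurate predictor (Schapire, 1990). In binary classification, AdaBoost does this with no tuning parameter, and its training error is bounded by a product with one factor per stage (Freund & Schapire, 1997).

Zemel and Pitassi (2001) proved a product bound of this kind for regression. Their algorithm averages the hypotheses, and their theorem bounds the fraction of examples whose squared error exceeds a threshold $\tau$. Later algorithms use a median (Kégl, 2003) or, for vector targets, a geometric median (Qian & Ge, 2026). Both kinds of rule have a weakness. An average can be spoiled by one very large residual, so it needs a weak learner with light tails. A median needs most of the hypotheses to be within the threshold already.

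We propose a combination rule that has neither weakness. It has a closed form, and it returns a convex combination of the predictions with coefficients that depend on the input. Paired with a simple reweighting step, it turns $T$ calls to a learner with weighted $L_2$ error $\sigma$ into a predictor with $L_T$ error at most the same $\sigma$. One run therefore gives exponential convergence at all thresholds above $\sigma^2$. The algorithm is one case of a general objective function, which also yields the weights and error bounds of AdaBoost and of Zemel and Pitassi, as well as a strict improvement of the latter.

We begin by reviewing the earlier bounds. We then introduce the objective and the algorithm, and prove the error bound. Finally we compare the algorithm with other methods by proving lower bounds, first for arbitrary combination rules and then for averages and medians.

## 2 A Short Review of Boosting for Regression

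We are given examples $(\mathbf x^1,y^1),\dots,(\mathbf x^n,y^n)$ whose targets lie in a real Hilbert space, such as $\mathbb R$ or $\mathbb R^d$. At stage $t$, the booster passes a distribution $p_t$ on the examples to **WeakLearn** and receives a hypothesis $f_t$. Write $r_t^i=\|f_t(\mathbf x^i)-y^i\|$. We use two measures of the quality of $f_t$:

$$\sigma_t^2=\sum_i p_t^i\,(r_t^i)^2,\qquad \epsilon_t=\sum_i p_t^i\exp[(r_t^i)^2-\tau].$$

Here $\tau>0$. The combined output is $\hat y$. The symbols $P$ and $\mathbf E$ refer to a uniformly chosen training example, and the *error rate* is $P[\|\hat y-y\|^2>\tau]$.

For real targets, Zemel and Pitassi (2001) multiply the weight of example $i$ by $\exp[(r_t^i)^2-\tau]$ at each stage. They show that the average of the hypotheses satisfies

$$P[(\hat y-y)^2>\tau]\le\prod_{t=1}^T\epsilon_t. \tag{2.1}$$

Their algorithm accepts a hypothesis when $\epsilon_t<1$. We call $1-\epsilon_t$ its *edge*.

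Kégl's (2003) MedBoost uses a weighted median. If the examples with $(r_t^i)^2>\tau$ have weight $\eta_t<1/2$, its error rate is at most $\prod_t2\sqrt{\eta_t(1-\eta_t)}$. When the guarantee is $\sigma_t\le\sigma$, Markov's inequality turns this into the bound

$$\left[4\,\frac{\sigma^2}{\tau}\Big(1-\frac{\sigma^2}{\tau}\Big)\right]^{T/2},\qquad\text{provided }\sigma^2<\tau/2. \tag{2.2}$$

Qian and Ge (2026) extend the method to vector targets. Their weak learner must also be within the threshold on more than half of the weight. In Euclidean space, their final guarantee holds at an enlarged threshold.

Residual-fitting methods (Friedman, 2001; Duffy & Helmbold, 2002) give the weak learner new targets at each stage. They rest on a different kind of assumption, and our comparisons concern only methods that keep the targets fixed.

There are related results for independent data. Minsker (2015) amplifies the confidence of independent estimators with the geometric median. Van Parys and Zwart (2026) show that a two-point testing exponent is attainable for scalar mean estimation under a moment constraint, using an estimator built for one given tolerance. Our lower bounds for arbitrary rules also use two-point testing.

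## 3 An Objective Function and a Combination Rule

We attach a *scale* $h>0$ to each prediction $m$, and define the cost of the pair on target $y$ by

$$B_y(m,h)=\frac{h^2+\|m-y\|^2}{2h}\ \ge\ \|m-y\|. \tag{3.1}$$

Call $\Phi:[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing, it is positive on $(0,\infty)$, and $\ln\Phi(e^x)$ is convex in $x$. By Hölder's inequality, every nonzero, everywhere convergent power series with nonnegative coefficients is admissible. Given scales $h_t>0$ and coefficients $c_t>0$, our objective is

$$J_T=\frac1n\sum_{i=1}^n\prod_{t=1}^T\Phi(b_t^i)^{c_t},\qquad b_t^i=B_{y^i}\big(f_t(\mathbf x^i),h_t\big). \tag{3.2}$$

As in the work of Zemel and Pitassi, the cost of an example is a product over stages. The first $t-1$ factors therefore serve as its weight at stage $t$.

The main ingredient is the way in which predictions are combined. Given pairs $(m_0,s_0)$ and $(m_1,s_1)$ and a number $\lambda\in[0,1]$, define $D\ge0$, $\alpha$ and $\beta$ by

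$$\cosh D=\frac{s_0^2+s_1^2+\|m_0-m_1\|^2}{2s_0s_1},\qquad \alpha=\frac{\sinh((1-\lambda)D)}{\sinh D},\qquad \beta=\frac{\sinh(\lambda D)}{\sinh D}.$$

If $D=0$, take $\alpha=1-\lambda$ and $\beta=\lambda$. The operation $\mathbf{Merge}_\lambda$ returns the pair $(m,s)$ with

$$\frac1s=\frac{\alpha}{s_0}+\frac{\beta}{s_1},\qquad m=\frac{\alpha s}{s_0}\,m_0+\frac{\beta s}{s_1}\,m_1. \tag{3.3}$$

These formulas come from classical geometry. A pair $(m,s)$ is a point of the upper half-space model of hyperbolic space, and **Merge** moves a fraction $\lambda$ of the way along a geodesic. The function $\ln B_y$ is a Busemann function, and such functions are known to be convex along geodesics (Bridson & Haefliger, 1999). Repeated merging is the inductive mean studied by Sturm (2003). The same geometry underlies the conformal barycenter (Douady & Earle, 1986) and the Cauchy likelihood (McCullagh, 1996). Our contribution is its use in boosting, and the proofs below assume none of this background.

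The full procedure is as follows.

**Boosting by Merging**

1. Input: the training examples, **WeakLearn**, and an admissible $\Phi$.
2. Set $p_1^i=1/n$.
3. For $t=1,\dots,T$:
   - Call **WeakLearn** on $p_t$ to obtain $f_t$.
   - Choose $h_t>0$ and $c_t>0$, and let $C_t=c_1+\dots+c_t$.
   - Update the distribution:
   $$Z_t=\sum_i p_t^i\,\Phi(b_t^i)^{c_t},\qquad p_{t+1}^i=p_t^i\,\Phi(b_t^i)^{c_t}/Z_t.$$
4. On input $\mathbf x$, set $(m_1,s_1)=(f_1(\mathbf x),h_1)$, and for $t=2,\dots,T$ set
   $$(m_t,s_t)=\mathbf{Merge}_{c_t/C_t}\big((m_{t-1},s_{t-1}),\,(f_t(\mathbf x),h_t)\big).$$
   Output $\hat y=m_T$.

The principal case is $\Phi(u)=u$ with $c_t=1$. Then $Z_t=(h_t^2+\sigma_t^2)/(2h_t)$. Minimizing the objective over $f_t$ is weighted least squares, and minimizing it over the scale gives $h_t=\sigma_t$. We call this the *least-squares version*. It has no parameter to tune, and its update is

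$$p_{t+1}^i=\frac{p_t^i}{2}\left(1+\frac{(r_t^i)^2}{\sigma_t^2}\right). \tag{3.4}$$

All weights stay positive. So if some $\sigma_t=0$, then $f_t$ fits every example exactly, and we stop and output it.

## 4 Proof of the Error Bound

The bound holds for any hypotheses, and for any scales and coefficients, however they are chosen.

**Theorem 1:** *For every admissible $\Phi$, the output after $T$ stages satisfies*

$$\mathbf E\big[\Phi(\|\hat y-y\|)^{C_T}\big]\le\prod_{t=1}^T Z_t. \tag{4.1}$$

*In particular:*

*(a) The least-squares version satisfies*

$$\mathbf E\,\|\hat y-y\|^T\le\prod_{t=1}^T\sigma_t. \tag{4.2}$$

*Hence, simultaneously for all $\tau>0$,*

$$P[\|\hat y-y\|^2\ge\tau]\ \le\ \prod_{t=1}^T\frac{\sigma_t}{\sqrt\tau}\ \le\ \prod_{t=1}^T\Big(1+\frac{\ln\epsilon_t}{\tau}\Big)^{1/2}\ \le\ \prod_{t=1}^T\epsilon_t^{1/(2\tau)}. \tag{4.3}$$

*(b) For a given $\tau$, the choices $\Phi(u)=(e^{2\sqrt\tau\,u}-1)/(e^{2\tau}-1)$, $h_t=\sqrt\tau$ and $c_t=1$ give*

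$$P[\|\hat y-y\|^2\ge\tau]\le\prod_{t=1}^T\Big(1-\frac{1-\epsilon_t}{1-e^{-2\tau}}\Big). \tag{4.4}$$

**Proof:** We first show that, whatever the target, the cost of a merged pair is at most the weighted geometric mean of the two costs. We then sum the weights as in the analysis of AdaBoost (Freund & Schapire, 1997; Schapire & Singer, 1999).

Consider one application of **Merge**, in the notation of (3.3), and fix any $y$. For $j=0,1$ put $d_j=\|m_j-y\|$ and $B_j=B_y(m_j,s_j)$, and let $\delta=\|m_0-m_1\|$. We claim that

$$B_y(m,s)\le B_0^{1-\lambda}B_1^{\lambda}. \tag{4.5}$$

Expanding the hyperbolic sines gives

$$\alpha+\beta e^{D}=e^{\lambda D},\qquad \alpha+\beta e^{-D}=e^{-\lambda D}. \tag{4.6}$$

The product of these two identities is $\alpha^2+\beta^2+2\alpha\beta\cosh D=1$. By the definitions of $s$ and $D$, this says that

$$\frac{\alpha s_0+\beta s_1}{s}+\frac{\alpha\beta\,\delta^2}{s_0s_1}=1,\qquad\text{that is,}\qquad s=\alpha s_0+\beta s_1+\frac{s\,\alpha\beta\,\delta^2}{s_0s_1}. \tag{4.7}$$

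Let $\kappa=\beta s/s_1$, so that $1-\kappa=\alpha s/s_0$ and $m=(1-\kappa)m_0+\kappa m_1$. Then

$$\|m-y\|^2=(1-\kappa)d_0^2+\kappa d_1^2-\kappa(1-\kappa)\delta^2. \tag{4.8}$$

Divide (4.8) by $s$ and add the expression for $s$ in (4.7). The terms in $\delta^2$ cancel, leaving

$$B_y(m,s)=\alpha B_0+\beta B_1. \tag{4.9}$$

Next we bound the ratio $z=B_1/B_0$. With $N_j=s_j^2+d_j^2$,

$$
\begin{aligned}
s_0s_1\Big(z+\frac1z\Big)&=s_0^2\frac{N_1}{N_0}+s_1^2\frac{N_0}{N_1}
=N_0+N_1-d_0^2\frac{N_1}{N_0}-d_1^2\frac{N_0}{N_1}\\
&\le N_0+N_1-2d_0d_1=s_0^2+s_1^2+(d_0-d_1)^2\le 2s_0s_1\cosh D.
\end{aligned}
$$

The first inequality is the inequality of arithmetic and geometric means, and the second uses $|d_0-d_1|\le\delta$. Hence $z\in[e^{-D},e^D]$. By (4.6), the affine function $\alpha+\beta z$ agrees with the concave function $z^\lambda$ at both ends of this interval. So $\alpha+\beta z\le z^\lambda$. Multiplying by $B_0$ and using (4.9) proves (4.5).

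Now apply (4.5) with $\lambda=c_t/C_t$ at each merge in step 4 of the algorithm. By induction on $t$ and (3.1), for every $\mathbf x$ and every $y$,

$$\|\hat y-y\|\le B_y(m_T,s_T)\le\prod_{t=1}^T B_y\big(f_t(\mathbf x),h_t\big)^{c_t/C_T}. \tag{4.10}$$

Since $\Phi$ is nondecreasing and $\ln\Phi(e^x)$ is convex, Jensen's inequality gives

$$\Phi(\|\hat y^i-y^i\|)^{C_T}\le\prod_{t=1}^T\Phi(b_t^i)^{c_t}=n\,p_{T+1}^i\prod_{t=1}^TZ_t.$$

The equality comes from unrolling the update. Averaging over $i$ proves (4.1).

For (a), we have $Z_t=\sigma_t$ and $C_T=T$, which gives (4.2). The first inequality of (4.3) is Markov's inequality. The second holds because $\sigma_t^2-\tau\le\ln\epsilon_t$ by Jensen's inequality. The third follows from $1+x\le e^x$.

For (b), we have $\Phi(b_t^i)=(e^{\tau+(r_t^i)^2}-1)/(e^{2\tau}-1)$. Therefore

$$Z_t=\frac{e^{2\tau}\epsilon_t-1}{e^{2\tau}-1}=1-\frac{1-\epsilon_t}{1-e^{-2\tau}}.$$

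Since $\Phi(\sqrt\tau)=1$, Markov's inequality gives (4.4). ∎

Part (b) multiplies each edge in (2.1) by $1/(1-e^{-2\tau})$, which exceeds both $1$ and $1/(2\tau)$. Its factor is thus strictly smaller for every threshold and every accepted hypothesis. As usual, each algorithm measures $\epsilon_t$ on its own distributions. Part (a) gives a stronger kind of conclusion from the mean squared error alone. For example, if all $\sigma_t\le\sigma$, then

$$\max_i\|\hat y^i-y^i\|\le n^{1/T}\sigma.$$

Two earlier bounds are special cases of the theorem. With $\Phi(u)=e^{2\sqrt\tau u-2\tau}$, $h_t=\sqrt\tau$ and $c_t=1$, the weights are those of Zemel and Pitassi and $Z_t=\epsilon_t$. This gives (2.1) for the merged output. For targets in $\{-1,1\}$, take a binary classifier with weighted error $\eta_t\in(0,1/2)$, and let $f_t$ be that classifier multiplied by $1-2\eta_t$. Then $\sigma_t=2\sqrt{\eta_t(1-\eta_t)}$, the update (3.4) is that of AdaBoost, and (4.3) at $\tau=1$ is the AdaBoost bound.

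The proof uses only the triangle inequality and the "$\le$" half of (4.8). Theorem 1 therefore also holds for targets in any CAT(0) metric space, with $m$ taken at fraction $\kappa$ along the geodesic from $m_0$ to $m_1$.

## 5 Comparison with Other Methods

We compare algorithms by their worst-case guarantees. In this section targets are real. A *booster* makes $T$ adaptive calls to **WeakLearn** on reweightings of the training set, and outputs $\hat y=g(f_1(\mathbf x),\dots,f_T(\mathbf x))$. The function $g$ is arbitrary, and it may depend on the training set and on the whole run. The weak learner may remember its earlier answers, as it may in (2.1) and in Theorem 1. Like those results, our lower bounds concern guarantees that hold for all $n$. The training sets that we construct are at least exponentially large in $T$.

The lower bounds use one weak learner, modeled on the adversaries of Freund (1995) and Schapire (2001).

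**Lemma:** *Let $Y\subset\mathbb R$ be finite and let $\ell$ be a loss function. For each $y\in Y$, let $Q_y$ be a finitely supported distribution with rational probabilities such that $\sum_zQ_y(z)\,\ell(|z-y|)\le K$. Then for every $T$ there are a training set and a weak learner with the following properties against every booster. Each hypothesis has weighted loss at most $K$. For a uniformly chosen example, $y$ is uniform on $Y$, and given $y$ the $T$ predictions are independent with law $Q_y$.*

**Proof:** Let $N$ be a common denominator of the probabilities. Take $N^T$ examples for each target, all with distinct inputs. Before stage $t$, group the examples by their target and their previous predictions. Inductively, the size of each group is a multiple of $N^{T-t+1}$.

In each group with target $y$, assign the prediction $z$ to exactly a fraction $Q_y(z)$ of the examples. If this is done uniformly at random, the expected loss under $p_t$ is at most $K$. So some such assignment has loss at most $K$, and the weak learner returns it. The exact proportions preserve the divisibility condition and give the stated joint law. ∎

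Fix $\sigma>0$. Let $V(q,T)$ be the infimum over boosters of the worst-case value of $\mathbf E|\hat y-y|^q$. The worst case is over all training sets and all weak learners with $\sigma_t\le\sigma$ at every stage. Throughout, let $k=\lceil T/2\rceil$.

**Theorem 2:** *For $q\ge1$,*

$$V(q,T)=\begin{cases}\sigma^q&\text{if }q\le T,\\[2pt] \binom Tk\sigma^q&\text{if $T$ is odd and }q=T+1,\\[2pt] \infty&\text{if }q>2k.\end{cases}$$

*The least-squares version attains the first value for all $q\le T$ at once, without knowing $\sigma$ or $T$.*

**Proof:** For $q\le T$, the upper bound follows from (4.2) and the monotonicity of $L_q$ norms. For the lower bound, take two examples with targets $\pm\sigma$ and let every hypothesis be zero. Both examples receive the same output, so $\mathbf E|\hat y-y|^q\ge\sigma^q$ by convexity.

Now let $q>T$. For rational $\pi\in(0,1/2)$, apply the lemma with targets $\pm A$, where $A=\sigma/(2\sqrt\pi)$. Let a prediction equal $-y$ with probability $\pi$ and $y$ otherwise. Its mean squared error is $\sigma^2$.

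Call a sequence of $T$ predictions *central* if it has $k$ or $T-k$ negative entries. There are $\binom{2k}{k}$ central sequences. For each of them, the probabilities $u\le v$ under the two targets satisfy

$$u=\pi^k(1-\pi)^{T-k},\qquad \frac uv=\Big(\frac{\pi}{1-\pi}\Big)^{2k-T}. \tag{5.1}$$

Let $a$ and $a'$ be the distances from the output on this sequence to the two respective targets. By Hölder's inequality,

$$(2A)^q\le(a+a')^q\le\big(ua^q+v(a')^q\big)\big(u^{-1/(q-1)}+v^{-1/(q-1)}\big)^{q-1}.$$

The sequence contributes $\frac12(ua^q+v(a')^q)$ to the moment. Summing over central sequences gives

$$\mathbf E|\hat y-y|^q\ge\frac12\binom{2k}{k}\,\sigma^q\,\frac{\pi^{k-q/2}(1-\pi)^{T-k}}{\big(1+(u/v)^{1/(q-1)}\big)^{q-1}}.$$

Let $\pi\to0$. If $q>2k$, the right side tends to infinity. If $T=2k-1$ and $q=2k$, then $u/v\to0$, and the right side tends to $\frac12\binom{2k}k\sigma^q=\binom Tk\sigma^q$.

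It remains to attain this last value. We use a potential in the style of drifting games (Schapire, 2001). Let $S_k$ be the elementary symmetric polynomial of degree $k$ in $T=2k-1$ variables, and put

$$\Pi_t^i=S_k\big((r_1^i)^2,\dots,(r_t^i)^2,\sigma^2,\dots,\sigma^2\big).$$

Since $S_k$ is affine in each variable, $\Pi_t^i-\Pi_{t-1}^i=w_t^i\,((r_t^i)^2-\sigma^2)$, where $w_t^i\ge0$ depends only on the earlier stages. Take $p_t$ proportional to $w_t$, or arbitrary if $w_t=0$. Then $\mathbf E\,\Pi_T\le\mathbf E\,\Pi_0=\binom Tk\sigma^{2k}$. Output the median of the predictions. At least $k$ predictions are as far from $y^i$ as the median is, so $|\hat y^i-y^i|^{2k}\le\Pi_T^i$. ∎

The three cases cover every integer $q\ge1$, and every real $q\ge1$ when $T$ is even. In particular, for each integer $q\ge3$, exactly $q$ calls are needed to turn an $L_2$ guarantee $\sigma$ into an $L_q$ guarantee $\sigma$.

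We turn next to the error rate at a fixed threshold.

**Theorem 3:** *Every booster can be forced to have error rate at least*

*(a) $(\sigma^2/\tau)^k/(5\sqrt k)$, by a weak learner with $\sigma_t\le\sigma$, whenever $\sigma^2<\tau$;*

*(b) $\frac13\big(1-\frac{1-\epsilon}{1-e^{-\tau}}\big)^T$, by a weak learner with $\epsilon_t\le\epsilon$, whenever $e^{-\tau}<\epsilon<1$.*

**Proof:** In both parts we apply the lemma with targets $\pm A$, where $A>\sqrt\tau$. Any output is then in error for at least one of the two targets.

For (a), take a rational $\pi\in(0,1/2)$ with $4\pi(1-\pi)<\sigma^2/\tau$, and let $A=\sigma/(2\sqrt{\pi(1-\pi)})$. Let a prediction equal $-(1-2\pi)y$ with probability $\pi$ and $(1-2\pi)y$ otherwise. Its mean squared error is $4\pi(1-\pi)A^2=\sigma^2$. The probabilities of central sequences are again given by (5.1), so the error rate is at least

$$\frac12\binom{2k}k\pi^k(1-\pi)^{k}\ge\frac{(4\pi(1-\pi))^k}{4\sqrt k}.$$

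Here we used $\binom{2k}k\ge4^k/(2\sqrt k)$. Now take $4\pi(1-\pi)$ close enough to $\sigma^2/\tau$.

For (b), let a prediction equal $0$ with probability $\pi$ and $y$ otherwise. Take a positive rational $\pi$ below

$$\pi_*=\frac{\epsilon e^\tau-1}{e^\tau-1}=1-\frac{1-\epsilon}{1-e^{-\tau}}.$$

For $A$ close enough to $\sqrt\tau$, the expected loss $e^{-\tau}(1+\pi(e^{A^2}-1))$ is at most $\epsilon$. The all-zero sequence contributes at least $\pi^T/2$ to the error rate. Now take $\pi$ close enough to $\pi_*$. ∎

Thus one run of the least-squares version has the optimal factor per stage, $\sigma/\sqrt\tau$, at every threshold $\tau>\sigma^2$. Under the Zemel–Pitassi condition, the edge in (4.4) is within a factor $1+e^{-\tau}<2$ of the best possible. The edge in (2.1) falls short of the best possible by a factor that is unbounded as $\tau\to0$.

Finally, we show that better weights or coefficients cannot give the earlier combination rules the same guarantees. Below, the coefficients may be chosen after the run, but they do not depend on the input.

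**Theorem 4:** *(a) A booster with output $c_0+\sum_tc_tf_t(\mathbf x)$ can be forced to have error rate at least $\sigma^2/(20\tau T^2)$ by a weak learner with $\sigma_t\le\sigma$, whenever $\sigma^2<\tau$. For $\tau\le1/9$, it can be forced to have error rate at least $(\tau/8)^{\lceil3\sqrt\tau\,T\rceil}$ by a weak learner with $\epsilon_t\le e^{-\tau/2}$.*

*(b) A booster that outputs a weighted median can be forced to have error rate at least $1/4$, for every $T$. This holds under the condition $\sigma_t\le\sigma$ if $\sigma^2>\tau/2$, and under the condition $\epsilon_t\le\epsilon$ if $\epsilon>(1+e^{-\tau})/2$.*

**Proof:** For (a), apply the lemma with targets $\pm2\sqrt\tau$ and predictions $y+\xi_t$. Here $\xi_t$ takes each of the values $\pm M$ with rational probability $\pi\le1/2$, and is zero otherwise. We claim that the error rate is at least $\pi^j$ for every integer $1\le j\le T$ with $Mj>2\sqrt\tau\,T$.

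Suppose first that $|\sum_{t\ge1}c_t|<1/2$. For each value of $\xi$, the residuals for the two targets differ by $4\sqrt\tau\,|1-\sum_{t\ge1}c_t|>2\sqrt\tau$. So the error rate is at least $1/2$.

Otherwise, the $j$ largest of $|c_1|,\dots,|c_T|$ sum to at least $j/(2T)$. Fix the target and the values of $\xi_t$ at all other stages. On these $j$ stages, consider the setting $\xi_t=M\,\mathrm{sgn}(c_t)$, with $\mathrm{sgn}(0)=1$, and its negative. Each has probability $\pi^j$. Their outputs differ by at least $Mj/T>2\sqrt\tau$, so one of them is in error. This proves the claim.

For the first bound, take $j=1$, $M=3T\sqrt\tau$, and $\pi$ between $\sigma^2/(20\tau T^2)$ and $\sigma^2/(18\tau T^2)$. The mean squared error is then $2\pi M^2\le\sigma^2$. For the second, take $j=\lceil3\sqrt\tau\,T\rceil$, $M=1$ and $\pi\in[\tau/8,\tau/7]$. The expected loss is then

$$e^{-\tau}\big(1+2\pi(e-1)\big)\le e^{-\tau}(1+\tau/2)\le e^{-\tau/2}.$$

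For (b), use the single target $0$, with predictions $0$ and $M$ equally likely. In either case the assumption permits some $M>\sqrt\tau$. The weight on $M$ minus the weight on $0$ is a sum of independent fair signs with coefficients that are not all zero. This sum is symmetric, and it vanishes with probability at most $1/2$. So it is positive with probability at least $1/4$, and then the median is $M$. ∎

Under a mean squared error guarantee, then, no linear rule converges exponentially. Medians fail for $\tau/2<\sigma^2<\tau$, and for $\sigma^2<\tau/2$ their bound (2.2) exceeds ours by a factor of at least $2^{T/2}$. Under the condition $\epsilon_t\le e^{-\tau/2}$, (4.3) gives error rate at most $2^{-T/2}$, while the best factor per stage for a linear rule tends to $1$ as $\tau\to0$.

For a numerical illustration, take $\tau=0.1$, the value in the experiments of Zemel and Pitassi, and suppose that $\epsilon_t\le0.98$. To guarantee an error rate of 1%, the bound (2.1) requires 228 stages and (4.4) requires 40. A weighted median cannot guarantee less than 25% after any number of stages.

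## 6 Conclusion

We have given a boosting algorithm for regression whose combined residual is bounded by a geometric mean of the costs of the individual hypotheses. Its least-squares version needs no threshold and no bound on the residuals, and it applies unchanged to vector targets. After $T$ stages, it has the best possible guarantee for every moment of order between $1$ and $T$. Another choice of objective strictly improves the theorem of Zemel and Pitassi under their own condition.

Zemel and Pitassi suggested input-dependent combination coefficients, to be obtained from confidences reported by the weak learner. The coefficients here also depend on the input, but they are computed from the predictions and scales alone, so the weak learning task is no harder.

Some gaps remain. At a fixed threshold, our bounds for squared error differ by a factor of order $\sqrt T$. Under the exponential condition, our upper and lower bounds on the edge differ by the factor $1+e^{-\tau}$. Our results concern training error, and we have not tested the algorithm experimentally.
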